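# A Sharp Time–Sample Tradeoff Under SETH for Identifying Causal Changes Between Linear Gaussian Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The changes between two linear structural equation models (SEMs) with a common causal order form a directed acyclic graph, the difference DAG. For models with common noise variances, Malik, Bello, Ghoshal and Honorio (2024) recover this graph in polynomial time. They assume a layering condition, and that no cancellation makes a non-terminal vertex look terminal. We determine the cost of weakening the second assumption. Consider well-conditioned Gaussian pairs on $p$ variables that have bounded-degree precision matrices and are identifiable by a constant margin. Let a fixed number $k$ of vertices come as close as $\gamma=p^{-\alpha}$ to cancelling. Then $O(\log p)$ samples determine the difference DAG. With $\beta\cdot 8\gamma^{-2}\log p$ samples, $0<\beta\le1$, we find it in time $p^{(1-\beta)k+O(1)}$. Under the randomized Strong Exponential Time Hypothesis (SETH), time $p^{(1-\beta)k-\epsilon}$ is impossible for $\beta<1$ and large $k$. Thus $8\gamma^{-2}\log p$ is the threshold, including its constant, for a running time whose exponent does not grow with $k$. The hard pairs satisfy both assumptions of Malik et al., and each SEM in them is a forest. We also show that with exact precision matrices and no cancellation, the problem is P-hard.

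## 1 INTRODUCTION

Linear SEMs describe how the variables of a system act on one another. When a system is observed under two conditions, one often wants to know only which direct effects have changed. These effects form the difference DAG (Wang et al. 2018).

Malik et al. (2024) gave a simple method for finding it when the two SEMs share their noise variances and a causal order. A vertex without children has the same conditional variance in both models, given all other variables. Their algorithm deletes every vertex with this property, recomputes the difference of precision matrices, and repeats. It is correct under a structural assumption on topological layers and a numerical assumption that excludes cancellations.

They support these assumptions with examples in which several difference DAGs share one difference of precision matrices. Those examples say nothing about pairs that the two distributions determine uniquely. For such pairs one might hope to tolerate cancellations. One might also hope to avoid the many samples needed to tell a small difference of conditional variances from zero, or to replace the repeated estimation by a few parallel steps. We prove limits on all three improvements.

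**Our contributions.** The lower bounds come from one construction, which encodes any Boolean circuit in two Gaussian forests (Theorem 1).

1. From exact precision matrices, a uniquely determined pair with a fixed number $k$ of cancelling vertices can be found in $O(p^{k+3})$ operations. Under SETH, time $O(p^{k-\epsilon})$ is impossible for $k\ge3$. For $k=0$ the problem is P-hard (Theorem 2).

2. Our main result concerns near cancellations. For robustly identifiable, well-conditioned Gaussian pairs with bounded-degree precision matrices, we determine under SETH how the exponent of the running time falls as the sample grows (Theorems 3 and 4). The bounds on the exponent differ by an additive constant independent of $k$. The lower bound holds *inside* the class studied by Malik et al.

The Supplementary Material contains all proofs.

## 2 RELATED WORK

**Learning causal changes.** Wang et al. (2018) and Bystrova & Devijver (2026) recover difference graphs through invariance tests, under faithfulness conditions. Ghoshal et al. (2019) give a sample bound that grows with the inverse square of a margin. They also prove an information-theoretic lower bound of order $d\log(p/d)$ for differences of in-degree $d$. We know of no earlier lower bound on running time for the problem of Malik et al.

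**Hardness of causal discovery.** Learning a single DAG is NP-hard in general (Chickering et al. 2004), while the skeleton of a forest is easy to learn (Chow & Liu 1968). The closest result with two environments is due to Gu et al. (2025). They show that finding an invariant set of predictors is NP-hard for Gaussian data, and remains so under randomized reductions when the set is unique. Our results concern the whole difference DAG, hold for forests, and give the exponent of the running time at each sample size.

**Tradeoffs between time and samples.** Such tradeoffs usually rest on cryptographic or average-case assumptions, following Decatur et al. (2000). Blanc et al. (2025) obtained them from worst-case hardness, with sample bounds tight up to a constant factor, for concept classes built for the purpose. Their reduction guesses the information that a small sample holds about a witness. We use the same principle through a change of measure, and we match the leading constant.

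**Borrowed techniques.** Our reversible paths are a form of the betweenness constraints of Opatrny (1979). Splitting the inputs into $k$ blocks follows Pătraşcu & Williams (2010). Our normal form for circuits is a variant of that of Okhotin (2011). The P-hardness result is analogous to that of Vavasis (1989) for Gaussian elimination with pivoting.

## 3 PRELIMINARIES

An SEM $(B,D)$ is the model $X=BX+\varepsilon$ with $\varepsilon\sim\mathcal N(0,D)$ and $D=\mathrm{Diag}(\sigma_i^2)$. Its graph has the edge $j\to i$ when $B_{ij}\ne0$. A *pair* consists of SEMs $(B^{(1)},D)$ and $(B^{(2)},D)$ whose graphs have an acyclic union $G^\cup$. Its difference DAG $\Delta$ is the graph of $B^{(1)}-B^{(2)}$.

Children and topological orderings refer to $G^\cup$ unless stated otherwise. A set $S$ is *ancestral* if it contains the parents of its members. A vertex is *terminal in $S$* if it has no child in $S$.

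For $\kappa\in\{1,2\}$, let $\Sigma^{(\kappa)}$ and $\Omega^{(\kappa)}$ be the covariance and precision matrices, and let $\Omega^{(\kappa,S)}$ be the precision matrix of $X_S$. For $i\in S$, define the conditional variance and the *gap*
$$V^{(\kappa)}(i,S)=\mathrm{Var}^{(\kappa)}(X_i\mid X_{S\setminus i})=1/\Omega^{(\kappa,S)}_{ii},\qquad \delta(i,S)=\left|\log\frac{V^{(1)}(i,S)}{V^{(2)}(i,S)}\right|.$$
If $S$ is closed under parents in the $\kappa$-th graph, then $X_S$ follows the restricted SEM, so
$$\Omega^{(\kappa,S)}_{ii}=\frac1{\sigma_i^2}+\sum_{l\in S}\frac{(B^{(\kappa)}_{li})^2}{\sigma_l^2}.\tag{1}$$

The *gaps of an ordering* are the numbers $\delta(i,S)$, where $S$ is a prefix and $i$ is its last vertex. The ordering is *valid* if they all vanish. An *explanation* of two covariance matrices is a pair that generates them. Regressing each variable on its predecessors in a valid ordering gives an explanation. Every explanation arises in this way from each of its topological orderings.

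The *level* of a vertex is the length of the longest directed path in $\Delta$ that starts there. Malik et al. make two assumptions.

- **Layering assumption** (their Assumption 2). Every edge of $G^\cup$ goes from a higher level to a lower one.
- **Diagonal assumption** (their Assumption 3). Starting from $S=[p]$, delete all vertices with $\delta(i,S)=0$ in rounds $0,1,2,\dots$. No vertex is deleted in a round numbered below its level.

**Problem 1.** *Given the two precision matrices of a pair, or $n$ independent samples from each SEM, compute $\Delta$.*

We need only the following consequence of randomized SETH (Impagliazzo & Paturi 2001).

**Hypothesis 1.** *For no $\epsilon>0$ does a bounded-error algorithm decide satisfiability of circuits with $\nu$ inputs and $m$ gates in time $2^{(1-\epsilon)\nu}\mathrm{poly}(\nu+m)$.*

Logarithms are natural. Samples are supplied to $p$ binary places. Our sample-based algorithm works with well-conditioned matrices and inverse-polynomial tolerances, so we ignore rounding in its analysis.

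## 4 MAIN RESULTS: LOWER BOUNDS AND A MATCHING ALGORITHM

We first separate the roles of the two assumptions. We then present the construction, the algorithm, and the tradeoff.

### 4.1 CANCELLING VERTICES

**Definition 1.** *A pair is* rigid *if it is the only explanation of its covariance matrices. A vertex $i$* cancels *if it has a child in some ancestral set $S$ with $\delta(i,S)=0$.*

**Proposition 1.** *Every rigid pair satisfies the layering assumption. If no vertex cancels, it also satisfies the diagonal assumption.*

Thus the layering assumption is automatic for rigid pairs, and only cancellations can defeat the algorithm of Malik et al. on them.

### 4.2 PAIRS OF FORESTS ENCODE CIRCUITS

Consider three variables with
$$\Omega^{(1)}=\begin{pmatrix}1&-\frac12&0\\-\frac12&\frac54&-\frac12\\0&-\frac12&1\end{pmatrix},\qquad \Omega^{(2)}=\begin{pmatrix}1&0&-\frac12\\0&1&0\\-\frac12&0&1\end{pmatrix}.$$
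One explanation has $3\to2\to1$ in the first SEM and $3\to1$ in the second. All weights are $1/2$, and the noise variances are $(1,1,4/3)$. The mirror image is the only other explanation. This gadget stores one bit. When many gadgets are joined, the requirement that $G^\cup$ be acyclic can impose any Boolean constraint on the bits.

**Theorem 1.** *Let $\Phi$ be a circuit with $m\ge1$ NAND gates, whose inputs are constants and $k\ge0$ blocks of $\ell\ge1$ bits. There are two precision matrices on $p=O(m+k\ell2^\ell)$ variables whose explanations are in bijection with the assignments accepted by $\Phi$. Their eigenvalues lie in $[1/80,4]$. They can be constructed in time $p^{2+o(1)}$, and in logarithmic space if $k=0$. In every explanation:*

1. *both graphs are forests of degree at most 4 and in-degree at most 1, and $\Delta=G^\cup$;*
2. *all edge weights are $1/2$, and all noise variances are $1$ or $4/3$;*
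3. *exactly $k$ vertices cancel;*
4. *the assignment and all gate values can be read from $\Delta$.*

### 4.3 HOLDING VERTICES BACK

Algorithm 1 removes vertices one at a time and may postpone up to $k$ of them. It uses a test $\mathrm{zero}(i,S)$, which accepts vertices that appear terminal, and a test $\mathrm{flag}(i,S)$, which marks those worth postponing.

**Algorithm 1:** Removal with held vertices

```
Input: tests zero and flag; integers k and b
for each ordered list L of at most k distinct numbers from {1,...,b}:
    S ← [p];  H ← ∅;  f ← 0
    while S ≠ ∅:
        if zero(i,S) holds for some i in S \ H:
            examine the smallest such i
            if flag(i,S): f ← f + 1
            if flag(i,S) and f is in L: add i to H with label f
            else: remove i from S
        else:
            if H = ∅: go to the next list
            i ← the member of H whose label comes first in L
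            if not zero(i,S): go to the next list
            remove i from S and from H
    return the reverse of the order of removal
```

Given a topological ordering, $\Delta$ is obtained by regression.

**Theorem 2.** *Consider Problem 1 for rigid pairs with at most $k$ cancelling vertices, given exact rational precision matrices.*

*(a) For fixed $k$, it can be solved in $O(p^{k+3})$ arithmetic operations.*

*(b) Under Hypothesis 1, for fixed $k\ge3$ and $\epsilon>0$, no bounded-error algorithm solves it in time $O(p^{k-\epsilon})$.*

*(c) With $k$ unrestricted, it has no bounded-error polynomial-time algorithm unless $\mathrm{NP}=\mathrm{RP}$.*

*(d) With $k=0$, deciding whether a given edge belongs to $\Delta$ is P-hard under logarithmic-space reductions.*

*Parts (b)–(d) hold for the forests of Theorem 1.*

The pairs in (d) satisfy both assumptions of Malik et al. So unless $\mathrm P=\mathrm{NC}$, their algorithm cannot be replaced by one that takes polylogarithmic time on polynomially many processors.

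### 4.4 THE TRADEOFF BETWEEN TIME AND SAMPLES

Exact cancellation is a coincidence among the weights. With finite samples, near cancellation matters too (Uhler et al. 2013). We now exclude exact cancellation entirely. Fix constants $\Lambda\ge100$, $d\ge5$ and $0<\eta\le1/5$.

**Definition 2.** *The class $\mathcal C(p,k,\gamma)$ consists of the pairs with the following properties.*

- *(C1) Each $\Omega^{(\kappa)}$ has eigenvalues in $[1/\Lambda,\Lambda]$ and at most $d$ nonzero entries per row. Nonzero entries of $B^{(1)}-B^{(2)}$ have magnitude at least $\eta$.*
- *(C2) Every ordering that is not topological has a gap of at least $\eta$.*
- *(C3) There is a set $K$ of at most $k$ vertices such that, whenever $i$ has a child in an ancestral set $S$, we have $\delta(i,S)\ge\gamma$ if $i\in K$ and $\delta(i,S)\ge\eta$ otherwise.*

These pairs are rigid and have no cancelling vertex. By Proposition 1, they satisfy both assumptions of Malik et al. Fix a rational $\alpha>0$ and set
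$$\gamma=p^{-\alpha},\qquad n^*=8\gamma^{-2}\log p.$$
Below, $c_\alpha$ is a sufficiently large constant that depends only on $\alpha$.

**Theorem 3.** *Fix $k$. Uniformly over $\mathcal C(p,k,\gamma)$, the difference DAG can be recovered with probability $1-o(1)$ as $p\to\infty$:*

*(a) from $C\log p$ samples per SEM in time $O(p^{k+c_\alpha})$, where $C$ depends only on $\Lambda,d,\eta$;*

*(b) from $\lceil\beta n^*\rceil$ samples per SEM in time $O(p^{(1-\beta)k+c_\alpha})$, for each fixed $\beta\in(0,1]$.*

**Theorem 4.** *Assume Hypothesis 1. Fix $\beta\in(0,1)$, $\epsilon>0$ and $k\ge c_\alpha/(1-\beta)$. No algorithm that uses at most $\beta n^*$ samples per SEM and time $O(p^{(1-\beta)k-\epsilon})$ recovers $\Delta$ with probability at least $2/3$ throughout $\mathcal C(p,k,\gamma)$ for all large $p$. This holds even when both graphs are forests.*

**Corollary 1.** *Assume Hypothesis 1, and fix $\beta>0$. There is an exponent $c$ such that, for every fixed $k$, the class $\mathcal C(p,k,\gamma)$ can be learned in time $O(p^c)$ from $\lceil\beta n^*\rceil$ samples per SEM, if and only if $\beta\ge1$.*

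This follows from Theorem 3(b) when $\beta\ge1$, and from Theorem 4 with a slightly larger $\beta$ otherwise.

The two bounds meet for the following reason. With $\beta n^*$ samples, an $F$-test clears all but about $p^{1-\beta}$ of the true terminals, and the $k$ deceptive vertices can be sought among the rest. Conversely, in our hard pairs the sample holds at most $\beta k\log p$ nats about the location of those vertices. A reduction can guess this information at a cost of about $p^{\beta k}$. Both calculations involve the same rate, $\log\cosh(\gamma/2)\sim\gamma^2/8$.

**Remark 1.** The reductions use only the set of vertices that have an incoming edge in $\Delta$. All the lower bounds therefore apply to the weaker task of listing the changed mechanisms.

## 5 CONCLUSION

For rigid pairs, the layering assumption of Malik et al. is automatic, and the diagonal assumption is what makes the problem tractable. Under SETH, each cancelling vertex adds one to the exponent of the running time. In the class of Definition 2, each nearly cancelling vertex adds $1-n/n^*$, until the sample size reaches $n^*$.

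Our lower bounds are conditional, and they leave an additive constant in the exponent undetermined. Our sample-based algorithm requires sparse precision matrices. We have not determined the tradeoff for dense ones.

# SUPPLEMENTARY MATERIAL

## A DETAILED PROOFS

### A.1 PROOF OF PROPOSITION 1

Write $\Sigma_P$ for a principal submatrix. For $i\in P$,
$$\det\Sigma^{(\kappa)}_P=V^{(\kappa)}(i,P)\det\Sigma^{(\kappa)}_{P\setminus i}.$$
So an ordering is valid exactly when the two determinants agree on every prefix.

Suppose that $z$ has a child in an ancestral set $S$, but no child in $S$ along an edge of $\Delta$. Take a topological ordering that has $S$ as a prefix. For every prefix $P$ with $z\in P\subseteq S$, equation (1) gives $\delta(z,P)=0$. Hence the determinants also agree on $P\setminus z$. Moving $z$ to the end of $S$ therefore gives a valid ordering. Its explanation has no edge from $z$ into $S$, which contradicts rigidity.

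Thus $\Delta$ and $G^\cup$ have the same terminals in every ancestral set. Deleting all terminals repeatedly gives the same layers in both graphs, which proves the layering assumption. If no vertex cancels, the vertices of zero gap in an ancestral set are exactly its terminals. Each vertex is then deleted in the round given by its level. □

### A.2 PROOF OF THEOREM 1

**Part 1: Networks.** A *selector* is a pair of trees $(\mathcal T_1,\mathcal T_2)$ with the same leaves, disjoint sets of interior vertices, and no common edge. A *network* consists of disjoint selectors, further *plain* vertices, and *arcs* $e\Rightarrow e'$ between distinct vertices. Call the plain vertices and the interior vertices of the first trees *signals*. Every arc must start at a signal and end at a signal or a leaf. For each arc we add one more vertex, its *relay*.

A *setting* $\omega$ chooses one leaf of each selector, its *source*. It defines two graphs.

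- $G^{(1)}_\omega$ contains every $\mathcal T_1$, directed away from its source. It also contains $e'\to r$ for the relay $r$ of each arc $e\Rightarrow e'$.
- $G^{(2)}_\omega$ contains every $\mathcal T_2$, directed away from its source. For each signal $e$, it also contains a fixed path $r_t\to\dots\to r_1\to e$ through the relays of the arcs that start at $e$.

All edges have weight $1/2$. Sources have noise variance $4/3$, and all other vertices have noise variance $1$.

Both graphs are forests of in-degree at most one, and they share no edge. Each $\mathcal T_2$ is a connected component of the second graph, and its interior vertices are isolated in the first. Moreover:

$(\ast)$ *A vertex that is not a source has children in at most one of the two graphs. A source has exactly one child in the second graph.*

The two precision matrices do not depend on $\omega$. Indeed, their off-diagonal entries are $-1/2$ on edges and zero elsewhere. By (1), a vertex $i$ with $c$ children has diagonal entry $1/\sigma_i^2+c/4$. An interior vertex has the same number of children for every choice of source. A leaf that becomes the source gains one child in each graph, while $1/\sigma_i^2$ falls by $1/4$.

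Call $\omega$ *feasible* if $G^\cup_\omega=G^{(1)}_\omega\cup G^{(2)}_\omega$ is acyclic. Write $i\prec j$ if this union has a directed path from $j$ to $i$, so that $i$ must be removed before $j$. On vertices other than relays, $\prec$ is generated by the arcs and by the relations "child $\prec$ parent" in the trees. The setting is feasible exactly when these relations contain no cycle.

**Part 2: Explanations of a network.** Let $S$ be closed under parents in both graphs, and let $i\in S$ have $c_\kappa$ children in $S$ in the $\kappa$-th graph. Since $\sigma_i^2\ge1$, equation (1) gives
$$\text{exactly one of }c_1,c_2\text{ is positive}\quad\Longrightarrow\quad\delta(i,S)\ge\log\tfrac54.\tag{2}$$

**Lemma 1.** *Every ordering either is topological for some $G^\cup_\omega$ or has a gap of at least $\log\frac54$. Hence the explanations are exactly the pairs given by the feasible settings.*

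*Proof.* For each selector, let $u$ be the first vertex of $\mathcal T_2$ in the ordering. In the second SEM, $X_u$ is independent of its predecessors. Its variance is $4/3$, because $\frac14\cdot\frac43+1=\frac43$. If $u$ is interior, then in the first SEM it is isolated and has variance $1$. This gives a gap of $\log\frac43$.

Otherwise these first vertices are all leaves and define a setting $\omega$. Suppose the ordering is not topological for $G^\cup_\omega$. Let $i$ be the last vertex that has an earlier child, and let $S$ be the prefix ending at $i$. No later vertex has a child in $S$, so $S$ is closed under parents. If $i$ is a source, then $c_2=0$ by the choice of $\omega$. If it is not, $(\ast)$ applies. In both cases (2) gives the gap. □

A *switch* is a selector whose first tree is a path on at least three vertices and whose second tree is the edge joining the ends of that path. The end that is not the source is its *start*. A switch is *guarded* in $\omega$ if there is an arc $e\Rightarrow\text{source}$ with $\text{start}\prec e$.

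**Lemma 2.** *Let $\omega$ be feasible, and let $i$ have a child in an ancestral set $S$. If $i$ is not a source, or is the source of a guarded switch, then $\delta(i,S)\ge\log\frac54$.*

*Proof.* By $(\ast)$ and (2), we need only treat a guarded source with $c_2=1$. Then $S$ contains the start and all its ancestors. These include the neighbor of $i$ on the path and the relay of the guarding arc. So $c_1\ge2$, and the ratio of the two values in (1) is at least $(\frac34+\frac24)/(\frac34+\frac14)=\frac54$. □

**Part 3: The network of a circuit.** Rewrite $\Phi$ as a program
$$y_0=1,\qquad y_g=\neg(y_{g-1}\wedge z_g)\quad(1\le g\le N)$$
with output $y_N$. Each operand $z_g$ is a constant, an input bit, or a line $y_j$ with $1\le j\le g-2$. To simulate a gate with arguments $z,z'$, use four steps with operands $0,z,1,z'$. They produce $1,\ \neg z,\ z,\ \neg(z\wedge z')$. So $N=4m$ suffices.

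The network has the following parts.

- Each input block has an *input selector* with leaves $v_u$, $u\in\{0,1\}^\ell$. Its first tree is a path through vertices $s_u$, with pendant paths $s_u - w_u - v_u$. Its second tree is a path through vertices $s'_u$, with pendant edges $s'_u - v_u$. Fix one of the $s_u$ and call it $s_*$.
- Each $g\in[N]$ has a *value switch* $(A_g,T_g,M_g,F_g,A'_g)$ and an *OR switch* $(U_g,R_g,U'_g)$.
- The plain vertices are $T_0,F_0,M_0,M_{-1}$, together with $T[z]$ and $F[z]$ for each constant or input bit $z$.

Write $T[y_j]=T_j$ and $F[y_j]=F_j$. There are three groups of arcs.

1. The chain $T_N\Rightarrow M_N\Rightarrow M_{N-1}\Rightarrow\dots\Rightarrow M_{-1}$, the arc $M_0\Rightarrow F_0$, and arcs from $M_{-1}$ to $F[1]$, to $T[0]$ and to each $s_*$.
2. If $z$ is bit $j$ of a block, the arcs $w_u\Rightarrow T[z]$ for $u_j=0$ and $w_u\Rightarrow F[z]$ for $u_j=1$, within that block.
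3. For each $g\in[N]$, the arcs
$$F_{g-1}\Rightarrow U_g,\qquad T_{g-1},F[z_g]\Rightarrow U'_g,\qquad R_g\Rightarrow A_g,\qquad T_{g-1},T[z_g]\Rightarrow A'_g,\qquad R_g\Rightarrow M_{g-2}.$$

Only in group 2 can more than two arcs end at one vertex. If arcs from $e_1,\dots,e_t$ end there and $t>2$, replace them by $e_1,e_2\Rightarrow f_2$ and $f_{j-1},e_j\Rightarrow f_j$ for $3\le j\le t$. Here $f_t$ is the original endpoint and the other $f_j$ are new plain vertices. This changes neither feasibility nor $\prec$ among the old vertices, so we ignore it in Part 4.

**Part 4: Feasible settings.** A setting gives each input block the value $u$ for which $v_u$ is the source. It gives $y_g$ the value $1$ if the value switch starts at $A_g$, and $0$ otherwise. For a line, input bit or constant $z$, the *right marker* is $T[z]$ if $z=1$ and $F[z]$ if $z=0$. The other is the *wrong marker*.

In every setting, $M_j\prec$ the wrong marker of $y_j$. Also $M_{-1}\prec$ the wrong marker of each constant or input bit. For an input bit, this holds because $M_{-1}\prec s_*\prec w_u$ when $v_u$ is the source. Therefore
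$$M_N\prec\text{every wrong marker},\qquad R_g\prec\text{the wrong marker of }z_g.\tag{3}$$

**Lemma 3.** *A setting is feasible if and only if all of the following hold: its values obey the program; $y_N=1$; and each OR switch starts at $U'_g$ exactly when $(y_{g-1},z_g)=(1,0)$. In a feasible setting, every switch is guarded.*

*Proof. Necessity.* Let the setting be feasible, and call $i$ *early* if $i\prec M_N$. By (3), no wrong marker is early. Since $T_N$ is early, $y_N=1$. We descend through the lines. Suppose that the right marker of $y_g$ is early.

- If $y_g=0$, then $A'_g\prec F_g$, so $T_{g-1}$ and $T[z_g]$ are early. Hence $y_{g-1}=z_g=1$. The OR switch starts at $U_g$, since otherwise (3) gives the cycle $R_g\prec F[z_g]\prec U'_g\prec R_g$.
- If $y_g=1$, then $R_g\prec A_g\prec T_g$, so the start of the OR switch is early. If it is $U_g$, then $F_{g-1}$ is early and $y_{g-1}=0$. If it is $U'_g$, then $T_{g-1}$ and $F[z_g]$ are early and $(y_{g-1},z_g)=(1,0)$.

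In every case line $g$ is correct, its OR switch is set as claimed, and the right marker of $y_{g-1}$ is early. This completes the induction.

*Sufficiency.* Given the stated conditions, list the vertices other than relays in four stages.

1. List $T_0$, the right markers of the constants, each non-source $v_u$ followed by $w_u$, and then the right markers of the input bits.
2. For $g=1,\dots,N$: if $y_g=1$, list the start of the OR switch and then $R_g,A_g,T_g$. If $y_g=0$, list $A'_g,F_g$.
3. For $g=N,\dots,0$: list $M_g$ and the wrong marker of $y_g$. Then, if $g<N$ and $y_{g+1}=0$, list $U_{g+1},R_{g+1}$.
4. List $M_{-1}$, then the rest of the input selectors with children before parents, then the remaining markers, and last the sources of the switches.

Every tree child precedes its parent. The arcs of groups 1 and 2 go forward, as do all arcs into sources. An arc into a start listed in stage 2 comes from an earlier right marker or from $R_g$. The arc into a start $U_{g+1}$ listed in stage 3 comes from $F_g$, which is listed just before it. Finally, $R_g$ always precedes $M_{g-2}$. So there is no cycle.

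*Guards.* If $y_g=1$, both switches of line $g$ have early starts. The source $A'_g$ receives an arc from a wrong marker, because $y_{g-1}\wedge z_g=0$. The source of the OR switch receives an arc from the wrong marker of $y_{g-1}$. By (3), these arcs are guards. If $y_g=0$, then
$$A'_g\prec M_N\prec F_{g-1}\prec U_g\prec R_g\prec F[z_g],$$
so $R_g\Rightarrow A_g$ and $F[z_g]\Rightarrow U'_g$ are guards. □

**Part 5: Conclusion.** Lemmas 1 and 3 give the bijection. By Lemma 2, only the $k$ sources of the input selectors can cancel. They do cancel, since each has $c_1=c_2=1$ for $S=[p]$. The two graphs share no edge, so $\Delta=G^\cup$. The source of each selector is its only leaf with no incoming edge, so $\Delta$ reveals the setting.

In each graph, every vertex has degree at most four and at most three children. Each row of $B$ has at most one nonzero entry, so $B^\top B$ is diagonal and $\|B\|\le\sqrt3/2$. The eigenvalues of $(I-B)^\top D^{-1}(I-B)$ therefore lie between $\frac34(1-\frac{\sqrt3}2)^2>\frac1{80}$ and $(1+\frac{\sqrt3}2)^2<4$. The bounds on size, time and space follow from the explicit list of arcs. □

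### A.3 PROOF OF THEOREM 2

We first analyze Algorithm 1. Suppose that zero has three properties.

- (Z1) It accepts every terminal of every ancestral set.
- (Z2) The non-terminals that it accepts in ancestral sets all belong to one set of at most $k$ vertices.
- (Z3) An ordering is topological if zero accepts the last vertex of every prefix.

The *ideal run* executes the while loop with two changes. It holds an examined vertex exactly when that vertex has a child in $S$. When it must release a held vertex, it releases the smallest one that is terminal in $S$.

This run keeps $S$ ancestral. A release is always possible, because by (Z1) all terminals of $S$ then lie in $H$. The run examines each vertex once, holds at most $k$ vertices in total, and does not depend on flag.

**Lemma 4.** *Suppose that flag is true at every examination where the ideal run holds a vertex, and at no more than $b$ of its examinations in total. Then Algorithm 1 returns a topological ordering after trying at most $(b+1)^k$ lists.*

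*Proof.* Number the flagged examinations of the ideal run. List the numbers of the held vertices in their order of release. On this list, the algorithm reproduces the ideal run. So it returns an ordering, on this list or an earlier one. Any returned ordering is topological by (Z3). □

**(a)** Let zero test whether $\delta(i,S)=0$, let flag always be true, and take $b=p$. Property (Z1) follows from (1), (Z2) is assumed, and (Z3) follows from rigidity. Removing a vertex updates each precision matrix by a Schur complement in $O(p^2)$ operations. So each list costs $O(p^3)$.

**(b)** We use the isolation theorem of Valiant & Vazirani (1986). In randomized polynomial time, one can add constraints to a circuit with $\nu$ inputs, without adding inputs, so that a satisfiable circuit keeps exactly one accepted assignment with probability $\Omega(1/\nu)$.

Pad the inputs to $k$ blocks of $\ell=\lceil\nu/k\rceil$ bits, isolate, and apply Theorem 1. Then
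$$p\le2^{\nu/k}\,\mathrm{poly}(\nu+m).\tag{4}$$
If isolation succeeds, the pair is rigid and has $k$ cancelling vertices. Run the supposed algorithm up to its time limit, read off an assignment, and check it. Repeat $O(\nu)$ times. We may assume $\epsilon<1$, so the total time is $2^{(1-\epsilon/k)\nu}\mathrm{poly}(\nu+m)$. This contradicts Hypothesis 1.

**(c)** Use the same reduction with $\ell=1$ and $k=\nu$. Now $p$ is polynomial in $\nu+m$. Since assignments are checked, the error is one-sided.

**(d)** Evaluating a circuit on constant inputs is P-complete (Ladner 1975). Append a gate that computes the NAND of the output and $0$. The new circuit accepts, so Theorem 1 with $k=0$ gives a rigid pair with no cancelling vertex. If $y_g$ is the original output, then $A'_g\to A_g$ belongs to $\Delta$ exactly when $y_g=1$. □

### A.4 PROOF OF THEOREM 3

For a covariance matrix $\Sigma$ and $i\in S$, let $\theta$ minimize $\theta^\top\Sigma\theta$ among vectors supported on $S$ with $\theta_i=1$. The minimum is the conditional variance $V$. The other entries of $-\theta$ are the regression coefficients. Write $\|h\|_\Sigma^2=h^\top\Sigma h$.

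**Lemma 5.** *Suppose $e^{-\zeta}\Sigma\preceq\hat\Sigma\preceq e^\zeta\Sigma$ with $\zeta\le1$, and define $\hat\theta,\hat V$ from $\hat\Sigma$. For all $i$ and $S$,*
$$|\log(\hat V/V)|\le\zeta,\qquad \hat\theta^\top\Sigma\hat\theta-V=\|\hat\theta-\theta\|_\Sigma^2\le25\zeta^2V.$$

*Proof.* The first claim follows from the description of $V$ as a minimum. The vector $h=\hat\theta-\theta$ is supported on $S\setminus i$, so $h^\top\Sigma\theta=h^\top\hat\Sigma\hat\theta=0$. This gives the equality, and also
$$e^{-\zeta}\|h\|_\Sigma^2\le h^\top\hat\Sigma h=h^\top(\Sigma-\hat\Sigma)\theta\le(e^\zeta-1)\|h\|_\Sigma\sqrt V.$$
Finally, $e^\zeta(e^\zeta-1)\le5\zeta$. □

We use the following case of Theorem 1 of Cai et al. (2011). Suppose a Gaussian precision matrix satisfies (C1) and $n_1\ge C_0\log p$. From $n_1$ samples, their linear-programming estimator gives a symmetric $\hat\Omega$ with $\|\hat\Omega-\Omega\|_{\mathrm{op}}\le C_0\sqrt{(\log p)/n_1}$, with probability $1-O(1/p)$. Here $C_0$ depends only on $\Lambda$ and $d$.

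Apply this estimator to $n_1$ samples from each SEM, and condition on its success. With $\hat\Sigma=\hat\Omega^{-1}$, Lemma 5 applies with $\zeta=O(\sqrt{(\log p)/n_1})$. In both parts below, $\zeta<\eta/(20\Lambda)$.

Let zero accept when the gap computed from the estimates is at most $\eta/2$. Every estimated gap is within $2\zeta$ of the truth. So zero accepts gaps equal to $0$ and rejects gaps of at least $\eta$. Properties (Z1)–(Z3) follow from (1), (C3) and (C2).

Given a topological ordering, each estimated regression coefficient has error at most $5\zeta\Lambda<\eta/4$. Thresholding their differences at $\eta/2$ then gives $\Delta$.

**(a)** Take $n_1=C\log p$ with $C$ large, let flag always be true, and apply Lemma 4 with $b=p$.

**(b)** Take $n_1=\lceil\gamma^{-3/2}\rceil$. This leaves $n_2=(\beta+o(1))n^*$ fresh samples per SEM. Put $\xi=(\log p)^{-1/4}$. For large $p$, we have $25\zeta^2\le\xi\gamma$.

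For given $(i,S)$, let $W_\kappa$ be the sum of $(\hat\theta^{(\kappa)\top}X)^2$ over the fresh samples from SEM $\kappa$. Let flag be true when
$$|\log(W_1/W_2)|\ge(1-2\xi)\gamma.$$
Conditionally on the first samples, Lemma 5 gives
$$\log\frac{W_1}{W_2}=\log\frac{V^{(1)}(i,S)}{V^{(2)}(i,S)}+r+\log\frac{Y_1}{Y_2},$$
where $|r|\le\xi\gamma$ and $Y_1,Y_2$ are independent $\chi^2_{n_2}$ variables.

For $t>0$ and $\lambda=(1-e^{-t})/4$,
$$\mathbb E\,e^{\lambda(Y_1-e^tY_2)}=\big[(1-2\lambda)(1+2\lambda e^t)\big]^{-n_2/2}=\cosh(t/2)^{-n_2}.$$
By Markov's inequality and symmetry,
$$\Pr\big(|\log(Y_1/Y_2)|\ge t\big)\le2\cosh(t/2)^{-n_2}.\tag{5}$$

The ideal run is independent of the fresh samples, so (5) applies at each of its examinations. A vertex that it holds has gap at least $\gamma$. By (5) with $t=\xi\gamma$, such a vertex escapes the flag with probability at most $2\exp(-(\beta+o(1))\sqrt{\log p})=o(1)$. There are at most $k$ of these vertices.

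Every other examined vertex has gap zero. It is flagged with probability at most
$$q=2\cosh\big((1-3\xi)\gamma/2\big)^{-n_2}=p^{-\beta+o(1)}.$$
Take $b=k+\lceil pq\log p\rceil$. By Markov's inequality, more than $b$ examinations are flagged with probability at most $1/\log p$.

So Lemma 4 applies with probability $1-o(1)$. The number of lists is at most $p^{(1-\beta)k+o(1)}$. The estimation step and each list take polynomial time, with an exponent that depends only on $\alpha$. □

### A.5 PROOF OF THEOREM 4

Let $\Phi$ have $k$ input blocks and exactly one accepted assignment $x$. We perturb its pair so that no vertex cancels. We then show how to imitate samples from the perturbed pair without knowing $x$.

**Part 1: The perturbed pair.** Start from the unique explanation given by Theorem 1. In each input selector, make three changes.

- Give the edges of $\mathcal T_2$ the weight $\rho=(1-\frac34e^\gamma)^{1/2}$.
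- Give the interior vertices of $\mathcal T_2$ the noise variance $e^\gamma$.
- Give the non-source leaves the noise variance $\bar\sigma^2=(1+e^\gamma)/2$.

The noise variances are changed in both SEMs, so the result is a pair with the same graphs. We claim that it belongs to $\mathcal C(p,k,\gamma)$ for large $p$.

Degrees are bounded, so the precision matrices move by $O(\gamma)$ in operator norm. This gives (C1). By Lemma 5, every gap moves by $O(\gamma)$. Since $\log\frac54>\frac15$ and the feasible setting is unique, Lemma 1 gives (C2).

Let $K$ consist of the sources of the input selectors. Lemmas 2 and 3 give (C3) outside $K$. If $i\in K$ has just one child in an ancestral set $S$, then (2) shows that its perturbed gap is at least $1/5$. If it has both children in $S$, then
$$\Omega^{(1,S)}_{ii}=\tfrac34+\tfrac14=1,\qquad\Omega^{(2,S)}_{ii}=\tfrac34+\rho^2e^{-\gamma}=e^{-\gamma}.$$
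Its gap is exactly $\gamma$. This proves (C3).

**Part 2: A reference distribution.** Let $X^\circ$ collect all variables except the leaves of the input selectors. In each SEM, the law of $X^\circ$ does not depend on the setting.

To see this, note that the non-source leaves of input selectors have no children, so their noise variances do not affect $X^\circ$. Temporarily set these variances to $1$ in the first SEM and $e^\gamma$ in the second. The first SEM is then the unperturbed one, apart from the variances of isolated vertices. In the second, $\frac43\rho^2+e^\gamma=\frac43$, so each modified tree has covariances $\frac43\rho^{\mathrm{dist}(i,j)}$ for every choice of source. All other components are unperturbed. Hence $X^\circ$ can be sampled from an arbitrary setting, feasible or not.

Given $X^\circ$, the leaves of the input selectors are independent Gaussians. The mean of $X_{v_u}$ is $\frac12X_{w_u}$ in the first SEM and $\rho X_{s'_u}$ in the second. For a non-source leaf this is its structural equation, and the variance is $\bar\sigma^2$ in both SEMs. A source and its only neighbor both have variance $4/3$, and their correlation is $1/2$ or $\rho$. So the same formulas give the conditional mean of a source, while its conditional variances are $1$ and $e^\gamma$.

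Define the reference distribution by drawing $X^\circ$ and then giving *every* such leaf the conditional variance $\bar\sigma^2$. It can be sampled from $\Phi$ alone.

**Part 3: Change of measure.** Let $P$ and $Q$ be the laws of $n\le\beta n^*$ samples per SEM under the perturbed pair and under the reference distribution. They differ only in the conditional variances of the $k$ sources. Under $P$, the log-likelihood ratio $\log(dP/dQ)$ is a sum of $nk$ independent copies of
$$\log\cosh(\gamma/2)+\tfrac12\tanh(\gamma/2)\,(Z_2^2-Z_1^2),$$
where $Z_1,Z_2$ are independent standard Gaussians. Its mean is at most $nk\gamma^2/8\le\beta k\log p$. Its variance is at most $nk\gamma^2/4\le2k\log p$.

Put $t=\beta k\log p+\sqrt{6k\log p}$. By Chebyshev's inequality, $P(\log(dP/dQ)>t)\le1/3$.

Suppose an algorithm violates the theorem, and let $E$ be the event that it outputs $\Delta$. Include its internal randomness in both $P$ and $Q$. Since $P(E)\ge2/3$,
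$$Q(E)\ \ge\ e^{-t}\,P\big(E\cap\{\log(dP/dQ)\le t\}\big)\ \ge\ \tfrac13e^{-t}=p^{-\beta k-o(1)}.$$

**Part 4: The reduction.** Given any circuit, pad and isolate as in A.3, and form $Q$. Run the algorithm, up to its time limit, on $\lceil12e^t\rceil$ independent data sets drawn from $Q$. Check every assignment that it proposes. If isolation succeeded, this finds $x$ with probability at least $0.9$. An unsatisfiable circuit is never accepted.

A rounded data set can be generated to total variation error $2^{-p}$ in time $O(p^{c_\alpha-1})$, by the choice of $c_\alpha$. This error is negligible. We may assume $\epsilon<1$. Since $(1-\beta)k\ge c_\alpha$, the time per isolation attempt is at most
$$p^{\beta k+o(1)}\big(p^{(1-\beta)k-\epsilon}+p^{c_\alpha-1}\big)=O(p^{k-\epsilon/2}).$$
By (4), $O(\nu)$ attempts decide satisfiability with bounded error in time $2^{(1-\epsilon/(2k))\nu}\mathrm{poly}(\nu+m)$. This contradicts Hypothesis 1. □
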